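\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\pc}{$(k,\tau;\ell,\sigma)$-\textsc{center}}

\title{How Much Agreement Do Extra Delegates Buy?\\ A Dichotomy for Promise Binary $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $n$ binary strings with missing entries agrees with one of $k$ unknown centers on at least a $\tau$-fraction of its revealed entries. We ask which agreement $\sigma\le\tau$ can be guaranteed in polynomial time with $\ell\ge k$ centers, and we classify the problem as polynomial or NP-hard for all fixed values of the four parameters. Agreement $0$ is trivial, and so is agreement $\frac12$ when $\ell\ge2$. Outside these cases, the problem with $k=1$ is polynomial if $1-\sigma\ge(1-\tau)/(1-2^{-\ell})$ and NP-hard otherwise, so every extra center roughly halves the unavoidable loss. For $k\ge2$ and $\tau<1$, it is NP-hard to exceed agreement $\frac12$ with any constant number of centers. We also classify the variant with a fixed absolute radius and the special case of complete strings. The error-free cases with $k\ge3$ and missing entries rely on a recent graph colouring theorem of Fei, Minzer and Wang; the other cases do not.
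\end{abstract}

\section{Introduction}

Consider $n$ strings in $\{0,1,\star\}^m$, where $\star$ marks a missing entry. A set of \emph{centers} in $\{0,1\}^m$ \emph{$\tau$-covers} the strings if each string agrees with some center on at least a $\tau$-fraction of its revealed entries. \citet{dfg} introduced the problem $(k,\tau)$-\textsc{center} of finding such a set of size $k$. They showed that it is NP-hard for every fixed $k$ and $\tau$, apart from a few easy cases.

Their result holds both the number of centers and the threshold fixed. We ask whether one can be exchanged for the other. \emph{If $k$ centers with agreement $\tau$ are known to exist, how much agreement can be secured efficiently with $\ell\ge k$ centers?} The question is meaningful in two of the applications proposed by \citet{dfg}.

\paragraph{Delegated Voting.} Here strings are voters and centers are delegates. Suppose that some platform agrees with every voter on at least $70\%$ of the issues she cares about. A party that cannot compute this platform may field several candidates instead. We show that one, two and four efficiently computable candidates can guarantee every voter an agreement of $40\%$, $60\%$ and $68\%$, respectively. None of these figures can be improved unless $\mathrm P=\mathrm{NP}$.

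\paragraph{DNA Sequencing.} Here strings are reads and centers are haplotypes, with $k=2$ for a diploid genome. One might hope that nearly error-free reads can at least be explained by a short list of candidate haplotypes. For reads with arbitrary gaps, we show that this is NP-hard even with at most one error per read, and even if every read only has to match a candidate on a strict majority of its entries.

\subsection{Our Contributions}

Let $m_i$ be the number of revealed entries of $x_i$, and let $d_H(x_i,y)$ count the revealed entries of $x_i$ that differ from $y$. The integers $1\le k\le\ell$ and the rationals $0\le\sigma\le\tau\le1$ below are constants.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{problem}[\pc]\mbox{}\\
\textbf{Input:} strings $x_1,\dots,x_n\in\{0,1,\star\}^m$, promised to be $\tau$-covered by some $k$ centers.\\
\textbf{Output:} $\ell$ centers that $\sigma$-cover the strings.
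\end{problem}
\end{minipage}}
\end{center}

We say that such a problem is in P if a deterministic polynomial-time algorithm finds the centers. We say that it is NP-hard if it is NP-hard even to distinguish inputs that satisfy the promise from inputs that have no valid output. Our main result determines which alternative holds; see also Table~\ref{tab:main}.

\begin{theorem}\label{thm:main}
\pc{} is in P if
\begin{itemize}
\item[(a)] $\sigma=0$, or $\ell\ge2$ and $\sigma\le\frac12$; or
\item[(b)] $k=1$ and $1-\tau\le(1-2^{-\ell})(1-\sigma)$; or
\item[(c)] $k=2$ and $\tau=1$.
\end{itemize}
In all other cases it is NP-hard.
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cc}
 & $\tau<1$ & $\tau=1$\\\hline
$k=1$ & P if $\sigma\le\tau-\frac{1-\tau}{2^\ell-1}$, NP-hard otherwise & P\\
$k=2$ & NP-hard & P\\
$k\ge3$ & NP-hard & NP-hard
\end{tabular}
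\caption{Complexity of \pc{} for $\frac12<\sigma\le\tau$ and any fixed $\ell\ge k$.}
\label{tab:main}
\end{table}

The algorithm for (b) solves a linear relaxation and reads the $l$-th center from the $l$-th binary digits of the solution. Our lower bound matches it to within a single disagreement, as the next theorem makes precise.

\begin{theorem}\label{thm:radius}
Fix integers $1\le k\le\ell$ and $0\le d\le d'$. Given strings with missing entries, each within distance $d$ of one of $k$ unknown centers, we seek $\ell$ centers such that each string is within distance $d'$ of one of them. This problem is in P if $d=0$ and $k\le2$, or if $d\ge1$, $k=1$ and
\[
d'\ \ge\ d+\Big\lfloor\frac{d-1}{2^\ell-1}\Big\rfloor .
\]
In all other cases it is NP-hard.
\end{theorem}

In particular, one unknown center of fixed radius $d\ge1$ can be replaced efficiently by $\lceil\log_2(d+1)\rceil$ centers of the same radius, and by no fewer unless $\mathrm P=\mathrm{NP}$.

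For \emph{complete} strings, which have no missing entries, the two relaxations behave differently. Any fixed loss of agreement makes the problem easy, whereas a constant number of extra centers helps only in the trivial way.

\begin{theorem}\label{thm:complete}
\pc{} with complete strings is NP-hard if $\sigma=\tau\in(\frac12,1)$, or if $\ell=1$ and $\sigma=\tau=\frac12$. In all other cases it is in P.
\end{theorem}

The case $\ell=k$ includes the range of thresholds that \citet{dfg} left open.

\subsection{Discussion and Related Work}

The classification of \citet{dfg} is the diagonal $\ell=k$, $\sigma=\tau$ of Theorem~\ref{thm:main}, and the easy cases (a) and (c) come from their work. The problem with an absolute radius has mostly been studied through parameterized complexity \citep{hr,eiben,fss}. For a single center on binary strings, \citet{hr} showed that radius $1$ is polynomial and radius $2$ is NP-hard. A $2$-approximation of the radius is also known; see \citep{cd}. For complete strings and fixed $k$, the radius admits a PTAS \citep{jxl}, so the case $\sigma<\tau$ of Theorem~\ref{thm:complete} is not new.

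The closest earlier result is the $(2+\varepsilon)$-SAT theorem of \citet{agh}. In our language it says that radius $d$ can be rounded to $2d-1$ and no better, which is essentially the case $k=\ell=1$ of Theorems~\ref{thm:main} and~\ref{thm:radius}. \citet{bwz} extended it to larger domains, still with one output assignment. Our lower bound for $k=1$ follows the plan of these two papers, which decode a long code to a small set of coordinates. As in the second paper, we bound the number of disjoint such sets. The sets themselves are different, since they must account for $\ell$ centers at once.

Satisfying every constraint by one of several assignments is the \emph{covering} problem of \citet{ghs} and \citet{dk}. Assuming a covering version of the Unique Games Conjecture with parameter $c$, \citet{bhv} showed that it is hard to distinguish covering number $4c$ from any constant, for every Boolean predicate that rejects some string together with its complement. This applies to thresholds above $\frac12$. For these predicates, as soon as one error is allowed, we need no conjecture and only two assignments, and the threshold may be relaxed to a bare majority. Theorem~\ref{thm:radius} shows that two cannot be lowered to one.

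Our reduction for $k=2$ combines Label Cover with the Borsuk--Ulam theorem, as \citet{drs} did for hypergraph colouring. The way we cover the sphere goes back to the proof of Kneser's conjecture by \citet{barany}. The intermediate Theorem~\ref{thm:graphs} is related to the Unique Games hardness of colouring almost bipartite graphs \citep{bk}. That result discards a few vertices, while our promise must cover every string. For $k\ge3$ with $\tau=1$ or $d=0$, and only there, we use the hardness of colouring $3$-colourable graphs from the recent preprint of \citet{fmw}.

\section{Technical Prerequisites}

We collect the hard problems from which we reduce, two topological facts, and a lemma that lets our reductions repeat positions. Throughout, $[n]=\{1,\dots,n\}$ and $q=2^\ell$. Given centers $y_1,\dots,y_\ell$, the \emph{column} of a position $j$ is $(y_{1,j},\dots,y_{\ell,j})$. There are $q$ possible columns.

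\subsection{Sources of Hardness}

A \emph{Label Cover} instance consists of a bipartite graph $(V,U,E)$ in which all vertices of $V$ have the same positive degree, an alphabet $[L]$, and a map $\pi_e:[L]\to[L]$ for each edge $e$. A labelling $\lambda:V\cup U\to[L]$ satisfies $e=(v,u)$ if $\pi_e(\lambda(v))=\lambda(u)$. The \emph{value} is the largest fraction of edges satisfied by one labelling.

\begin{theorem}[\citealp{as,almss,raz}]\label{thm:lc}
For every $\gamma>0$ there are an integer $L=L(\gamma)$ and a polynomial-time reduction from 3-SAT to Label Cover with alphabet $[L]$ that maps satisfiable formulas to instances of value $1$, and unsatisfiable formulas to instances of value at most $\gamma$.
\end{theorem}

For $v,w\in V$ and $a,a'\in[L]$, we call $(v,a)$ and $(w,a')$ \emph{compatible} if two conditions hold: $v=w$ implies $a=a'$, and $\pi_e(a)=\pi_{e'}(a')$ for all edges $e=(v,u)$ and $e'=(w,u)$ with a common endpoint $u$. The labels assigned by a labelling of value $1$ are always compatible.

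\begin{observation}\label{obs:lists}
Suppose that the value is at most $\gamma$. Let $Y\subseteq V$ satisfy $|Y|>\gamma h^2|V|$, and give each $v\in Y$ a list of at most $h$ labels. Then there are $v,w\in Y$, possibly equal, such that no label in the list of $v$ is compatible with a label in the list of $w$.
\end{observation}
\begin{proof}
Suppose not; then all lists are non-empty. Label each $v\in Y$ by a random element of its list. For each $u$ adjacent to $Y$, fix an edge $e'=(w,u)$ with $w\in Y$, and label $u$ by $\pi_{e'}(a')$ for an independent random element $a'$ of the list of $w$. Every edge at $Y$ is satisfied with probability at least $1/h^2$. The value is therefore at least $|Y|/(h^2|V|)>\gamma$.
\end{proof}

\begin{theorem}[\citealp{agh}]\label{thm:agh}
For every $g\ge1$, given a CNF formula with $2g+1$ literals per clause, it is NP-hard to distinguish whether some assignment satisfies at least $g$ literals of every clause or the formula is unsatisfiable.
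\end{theorem}

\begin{theorem}[\citealp{fmw}, Corollary 1.7]\label{thm:fmw}
For every $K\ge3$, it is NP-hard to distinguish $3$-colourable graphs from graphs that are not $K$-colourable.
\end{theorem}

\subsection{Topological Tools}

Both of the following are consequences of the Borsuk--Ulam theorem; see \citep{matousek}.

\begin{theorem}[Lyusternik--Shnirelman]\label{thm:ls}
If the unit sphere of $\mathbb R^{K+1}$ is covered by at most $K+1$ closed sets, then one of them contains two antipodal points.
\end{theorem}

\begin{theorem}[\citealp{hobby}]\label{thm:hobby}
For any $\ell$ integrable functions $f_1,\dots,f_\ell$ on a bounded interval, there is a $\pm1$-valued step function $s$ with at most $\ell$ jumps such that $\int sf_l=0$ for all $l\in[\ell]$.
\end{theorem}

\begin{observation}\label{obs:necklace}
For any $u_1,\dots,u_\ell\in[-1,1]^m$ there is $s\in\{-1,1\}^m$ with at most $\ell$ sign changes such that $|\langle s,u_l\rangle|\le\ell$ for all $l\in[\ell]$.
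\end{observation}
\begin{proof}
View the $u_l$ as step functions on $[0,m]$, apply Theorem~\ref{thm:hobby}, and move every jump of $s$ to a nearest integer. This flips $s$ on a set of measure at most $\ell/2$.
\end{proof}

\subsection{Ballots}

A \emph{literal} is a pair $(j,b)\in[m]\times\{0,1\}$, and a center $y$ \emph{violates} it if $y_j\ne b$. A \emph{ballot} is a sequence of literals, in which positions may repeat. Its distance from $y$ is the number of violated literals, counted with multiplicity. A string is thus a ballot without repeated positions.

\begin{definition}
A set of ballots is \emph{$(k,d)$-coverable} if there are $k$ centers such that each ballot is within distance $d$ of one of them. It is \emph{$(\ell,D)$-resistant} if, for any $\ell$ centers, some ballot is at distance exactly $D$ from every one of them.
\end{definition}

\begin{lemma}\label{lem:repeat}
Fix $M$ and $\ell$. A set of ballots of length $M$ can be turned in polynomial time into a set of strings with exactly $M$ revealed entries each. For all $k,d,D$, if the ballots are $(k,d)$-coverable then so are the strings, and if the ballots are $(\ell,D)$-resistant then so are the strings.
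\end{lemma}
\begin{proof}
Make $Mq$ copies of every position. Replace each ballot by all strings obtained by moving each of its literals to a copy of its position, with the $M$ chosen copies distinct. This gives constantly many strings per ballot. Extending a center by copying its entries preserves distances, and hence coverability.

Now take $\ell$ centers on the new positions. For each old position $j$, some $M$ copies have the same column. Assign this column to $j$, which defines $\ell$ centers on the old positions. If the ballots are resistant, one of them is at distance $D$ from all these centers. One of its strings uses only the selected copies, and this string is at distance $D$ from all the given centers.
\end{proof}

We also use \emph{padding}, which appends positions at which every string has the entry $0$. Padding does not decrease any distance, and a center extended by zeros keeps all its distances.

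\section{Complexity of \pc}

We treat one promised center first, then two or more, and finally deduce Theorems~\ref{thm:main} and~\ref{thm:radius}.

\subsection{Single Center}

The distance from a string to its nearest center is at most any weighted average of its distances to the centers. With weights $1,2,\dots,2^{\ell-1}$, a set of $\ell$ centers therefore performs at least as well as a fractional center with $\ell$ binary digits per position.

\begin{theorem}\label{thm:alg}
Let $d_1,\dots,d_n\ge0$ be given integers, and suppose that some center $y$ satisfies $d_H(x_i,y)\le d_i$ for all $i$. In time polynomial in the input size and $q$, we can find centers $y_1,\dots,y_\ell$ such that $\min_l d_H(x_i,y_l)$ is $0$ when $d_i=0$, and otherwise is at most
\[
\Big\lfloor\frac{qd_i-1}{q-1}\Big\rfloor=d_i+\Big\lfloor\frac{d_i-1}{q-1}\Big\rfloor .
\]
\end{theorem}
\begin{proof}
Consider the polytope
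\[
Q=\Big\{p\in[0,1]^m:\ \sum_{j:\,x_{i,j}\ne\star}|x_{i,j}-p_j|\le d_i\ \text{ for all } i\in[n]\Big\}.
\]
We first find $p\in Q$ with no coordinate in $C=\{\frac1q,\dots,\frac{q-1}q\}$, by an averaging device of the kind used by \citet{bg}. Since $y\in Q$, for each $h\in[m]$ linear programming finds $p^{(h)}\in Q$ with $p^{(h)}_h\in\{0,1\}$. For $t>0$, the point $p(t)=\sum_h t^hp^{(h)}/\sum_h t^h$ lies in $Q$. For $j\in[m]$ and $c\in C$, the equation $p(t)_j=c$ reads $\sum_h t^h(p^{(h)}_j-c)=0$. The coefficient of $t^j$ is non-zero, so there are at most $m$ solutions. Hence some $t\in[m^2q]$ gives a suitable point $p=p(t)$.

Define the centers by the binary expansions
\[
\sum_{l=1}^{\ell}2^{l-1}y_{l,j}=\min(\lfloor qp_j\rfloor,\,q-1)\qquad\text{for } j\in[m].
\]
For a revealed entry $x_{i,j}$, put $e_j=|x_{i,j}-p_j|$. Then
\[
\sum_{l=1}^{\ell}2^{l-1}|x_{i,j}-y_{l,j}|=\min(\lfloor qe_j\rfloor,\,q-1).
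\]
This is immediate if $x_{i,j}=0$ or $p_j\in\{0,1\}$. In the remaining case it follows from $q-1-\lfloor qp_j\rfloor=\lfloor q-qp_j\rfloor$, as $qp_j$ is not an integer. Since $e_j\notin C$, the right-hand side is strictly smaller than $qe_j$ unless both are zero.

Summing over the revealed entries, the integer $\sum_l2^{l-1}d_H(x_i,y_l)$ is either zero or at most $qd_i-1$. The weights add up to $q-1$, and the bound follows.
\end{proof}

\begin{corollary}\label{cor:log}
If one center $\tau$-covers the strings, then $\lceil\log_2(m+1)\rceil$ centers that $\tau$-cover them can be found in polynomial time.
\end{corollary}
\begin{proof}
Take $d_i=\lfloor(1-\tau)m_i\rfloor$, and note that $d_i\le m\le q-1\le2m$.
\end{proof}

The lower bound rests on a simple fact. If positions $j$ and $j'$ have the same column, then every center violates exactly one of the literals $(j,1)$ and $(j',0)$. A ballot made of $D$ such pairs is therefore at distance exactly $D$ from all centers.

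\begin{theorem}\label{thm:one}
Fix positive integers $\ell$, $g$ and $D\ge2^\ell g+1$. Given strings with exactly $2D$ revealed entries each, it is NP-hard to distinguish whether they are $(1,D-g)$-coverable or $(\ell,D)$-resistant.
\end{theorem}

We isolate the combinatorial part of the proof.

\begin{definition}
Let $\chi$ be a colouring of the subsets of $[L]$ with $q$ colours. A set $S\subseteq[L]$ is \emph{hidden} if $S\subseteq A\setminus B$ for some $B\subseteq A\subseteq[L]$ with $\chi(A)=\chi(B)$. Otherwise it is \emph{visible}.
\end{definition}

The empty set is hidden, and so is every subset of a hidden set.

\begin{lemma}\label{lem:visible}
There are no $q$ pairwise disjoint visible sets. Moreover, if all sets of size at most $qg$ are hidden, then there are $qg+1$ hidden sets, not necessarily distinct, such that every element of $[L]$ lies in $g$ of them.
\end{lemma}
\begin{proof}
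Let $S_1,\dots,S_q$ be pairwise disjoint, and put $A_i=S_1\cup\dots\cup S_i$ for $0\le i\le q$. There are $i<j$ with $\chi(A_i)=\chi(A_j)$, so $S_j\subseteq A_j\setminus A_i$ is hidden.

For the second claim, take a maximal family $S_1,\dots,S_r$ of pairwise disjoint inclusion-minimal visible sets. Then $r\le q-1$. The complement $S_0$ of their union contains no minimal visible set, so it is hidden. Each $S_i$ with $i\ge1$ has more than $qg$ elements, and we choose distinct $a_{i,1},\dots,a_{i,g}\in S_i$. Now take
\begin{itemize}
\item[-] $g$ copies of $S_0$;
\item[-] the $rg$ sets $S_i\setminus\{a_{i,h}\}$, which are hidden by minimality;
\item[-] the set of all the elements $a_{i,h}$, which is hidden because its size is $rg\le qg$.
\end{itemize}
Every element lies in exactly $g$ of these $(r+1)g+1\le qg+1$ sets. Add empty sets if necessary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
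We reduce from Theorem~\ref{thm:lc} with $\gamma<1/(q^3g^2)$. By Lemma~\ref{lem:repeat}, it suffices to produce ballots of length $2D$.

There is a position $(w,A)$ for every $w\in V\cup U$ and $A\subseteq[L]$. For every edge $e=(v,u)$ and every $A$, we identify $(u,A)$ with $(v,\pi_e^{-1}(A))$. Consider a vertex $w$ and sets $B_t\subseteq A_t\subseteq[L]$, for $t\in[D]$, such that every label lies in at least $g$ of the differences $A_t\setminus B_t$. For each such choice, we create the ballot with literals
\[
\big((w,A_t),1\big)\quad\text{and}\quad\big((w,B_t),0\big)\qquad\text{for } t\in[D].
\]
There are constantly many positions and ballots per vertex.

Suppose that $\lambda$ satisfies all edges. Let $y$ be $1$ at $(w,A)$ exactly when $\lambda(w)\in A$; this respects the identifications. In a ballot of $w$, the center $y$ violates neither literal of the $t$-th pair if $\lambda(w)\in A_t\setminus B_t$, and exactly one otherwise. Its distance from the ballot is thus at most $D-g$.

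Conversely, suppose that there are $\ell$ centers such that no ballot is at distance $D$ from all of them. At each vertex $w$, colour $A$ by the column of $(w,A)$. If $D$ sets hidden at $w$ covered every label at least $g$ times, their witnesses $B_t\subseteq A_t$ would form a ballot at distance $D$ from every center. By Lemma~\ref{lem:visible}, every vertex therefore has a visible set of size at most $qg$. Call such a set \emph{small}.

For $v\in V$, let $S_v$ be a small visible set. For $u\in U$, let $T_u$ be the union of a maximal family of pairwise disjoint small visible sets. Then $T_u$ meets every small visible set at $u$, and $|T_u|\le q^2g$ by Lemma~\ref{lem:visible}.

For an edge $e=(v,u)$, the set $\pi_e(S_v)$ is visible at $u$. Indeed, if $B\subseteq A$ witnessed that it is hidden, then $\pi_e^{-1}(B)\subseteq\pi_e^{-1}(A)$ would witness that $S_v$ is hidden at $v$. Hence $\pi_e(S_v)$ meets $T_u$. Independent random labels from the sets $S_v$ and $T_u$ satisfy each edge with probability at least $1/(q^3g^2)$, so the value exceeds $\gamma$.
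\end{proof}

\subsection{Multiple Centers}

With two promised centers, we do not know which strings belong together, and the linear program above is no longer available. We show that it then becomes hard to improve on the pair $0^m,1^m$ at all.

\begin{theorem}\label{thm:many}
Fix integers $\ell\ge2$ and $D\ge2$. Given strings with exactly $2D$ revealed entries each, it is NP-hard to distinguish whether they are $(2,1)$-coverable or $(\ell,D)$-resistant. For $\ell\ge3$, the same holds with $(3,0)$ in place of $(2,1)$.
\end{theorem}

The proof goes through a problem on several graphs with a common vertex set. Graphs may have loops, and a vertex with a loop belongs to no independent set.

\begin{definition}
Let $H_1,\dots,H_R$ be graphs on a vertex set $X$.
\begin{itemize}
\item[-] They are \emph{nearly $k$-colourable} if there are a map $\psi$ from $X$ to $k$ colours and pairwise disjoint sets $B_1,\dots,B_R\subseteq X$ such that $\psi$ properly colours $H_t-B_t$ for every $t$.
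\item[-] They are \emph{$K$-splittable} if $X$ is a union of $K$ sets, each independent in at least one of the graphs.
\end{itemize}
\end{definition}

The next lemma colours a vertex by the set of colours on its edges, an idea familiar from arc colourings \citep{he}.

\begin{lemma}\label{lem:gadget}
Fix $\ell$ and $D$, and let $R=qD$ and $K=R2^q$. From graphs $H_1,\dots,H_R$ we can construct in polynomial time a set of strings with exactly $2D$ revealed entries each, such that:
\begin{itemize}
\item[(i)] if the graphs are nearly $k$-colourable, then the strings are $(k,1)$-coverable, and they are $(k,0)$-coverable if all the sets $B_t$ are empty;
\item[(ii)] if the graphs are not $K$-splittable, then the strings are $(\ell,D)$-resistant.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:repeat}, it suffices to construct ballots. Orient all edges arbitrarily, and create a position $(t,e)$ for each edge $e$ of each $H_t$. The tail of $e$ \emph{owns} the literal $((t,e),0)$ and the head owns $((t,e),1)$. Both literals have \emph{level} $t$. The ballots are all sequences of $2D$ literals with a common owner and pairwise distinct levels.

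For (i), let the center of colour $c$ satisfy, for every $t$, each literal of level $t$ whose owner lies in $\psi^{-1}(c)\setminus B_t$. These requirements do not conflict, because $\psi$ is proper on $H_t-B_t$. In a ballot owned by $\xi$, the center of colour $\psi(\xi)$ can only violate a literal whose level $t$ satisfies $\xi\in B_t$. There is at most one such literal, and there is none if all $B_t$ are empty.

For (ii), take $\ell$ centers such that no ballot is at distance $D$ from all of them. The \emph{pattern} of a literal is the subset of $[\ell]$ indexing the centers that violate it. The two literals of an edge have complementary patterns. Let $\mathcal P_t(\xi)$ be the set of patterns of the literals of level $t$ owned by $\xi$.

Suppose that for some $\xi$, each of the $R$ sets $\mathcal P_t(\xi)$ contains a complementary pair. There are $q/2$ such pairs, so one of them occurs at $2D$ levels. Choose a literal with its first pattern at $D$ of these levels, and a literal with its second pattern at the other $D$. The resulting ballot is at distance $D$ from every center, a contradiction.

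Each $\xi$ therefore has a level $t$ at which $\mathcal P_t(\xi)$ contains no complementary pair. Put $\xi$ in the class $(t,\mathcal P_t(\xi))$. There are at most $K$ classes. An edge of $H_t$ inside a class $(t,\mathcal P)$ would place a complementary pair in $\mathcal P$, so this class is independent in $H_t$. Thus the graphs are $K$-splittable.
\end{proof}

\begin{theorem}\label{thm:graphs}
For all fixed positive integers $R$ and $K$, there is a polynomial-time reduction from 3-SAT to tuples of graphs $H_1,\dots,H_R$ that maps satisfiable formulas to nearly $2$-colourable tuples, and unsatisfiable formulas to tuples that are not $K$-splittable.
\end{theorem}

We use $R$ Label Cover instances for the same formula, each with soundness much smaller than the inverse alphabet sizes of the earlier ones. Tuples of labels are ordered lexicographically and are $2$-coloured by the sign of a polynomial. A polynomial of degree $K$ has at most $K$ roots, so at each level only $K$ prefixes leave its sign undecided. These prefixes supply the lists for Observation~\ref{obs:lists}.

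\begin{proof}
\emph{Construction.} For $t=1,\dots,R$ in turn, set
\[
\gamma_t=\big(5K^3\,3^{L_1\cdots L_{t-1}}\big)^{-1}\qquad\text{and}\qquad L_t=L(\gamma_t),
\]
where the empty product is $1$. All these numbers are constants. Apply Theorem~\ref{thm:lc} with $\gamma_t$ to the formula. Call the resulting instance $\Phi_t$ and its first side $V_t$. Let $W=V_1\times\dots\times V_R$ and $\Omega=[L_1]\times\dots\times[L_R]$. Two pairs $(v,a),(w,a')\in W\times\Omega$ are \emph{compatible} if $(v_t,a_t)$ and $(w_t,a'_t)$ are compatible in $\Phi_t$ for every $t$.

The vertex set $X$ consists of all triples $(v,c,\Lambda)$, where $v\in W$, $c:\Omega\to\{-1,1\}$, and $\Lambda=(\Lambda_1,\dots,\Lambda_R)$ with $\Lambda_t\subseteq[L_t]$ and $|\Lambda_t|\le K$. We say that $a\in\Omega$ \emph{exits $\Lambda$ at $t$} if $t$ is the smallest index with $a_t\notin\Lambda_t$. Two vertices $(v,c,\Lambda)$ and $(w,c',\Lambda')$, possibly equal, are adjacent in $H_t$ if and only if the following holds:
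\begin{quote}
$c(a)\ne c'(a')$ whenever $(v,a)$ and $(w,a')$ are compatible, $a$ does not exit $\Lambda$ at $t$, and $a'$ does not exit $\Lambda'$ at $t$.
\end{quote}
Since $R$ and $|\Omega|$ are constants, the construction takes polynomial time.

\medskip\noindent\emph{Satisfiable formulas.} Let $\lambda_t$ satisfy all edges of $\Phi_t$, and write $\lambda(v)=(\lambda_1(v_1),\dots,\lambda_R(v_R))$. Set $\psi(v,c,\Lambda)=c(\lambda(v))$, and put $(v,c,\Lambda)$ in $B_t$ if $\lambda(v)$ exits $\Lambda$ at $t$. The sets $B_t$ are pairwise disjoint. The pairs $(v,\lambda(v))$ and $(w,\lambda(w))$ are always compatible, so $\psi$ is proper on $H_t-B_t$.

\medskip\noindent\emph{Polynomials.} Identify each $a\in\Omega$ with its rank in the lexicographic order. For a \emph{prefix} $b\in[L_1]\times\dots\times[L_t]$ of length $t\in\{0,\dots,R\}$, the set $I_b\subseteq\Omega$ of its extensions consists of consecutive integers. Let $\mathbb S$ be the sphere of real polynomials of degree at most $K$ whose coefficient vector has Euclidean norm $1$. For $f\in\mathbb S$, define
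\[
\mu_b(f)=\max\Big(\min_{a\in I_b}f(a),\ \min_{a\in I_b}\big(-f(a)\big)\Big).
\]
The function $\mu_b$ is continuous and satisfies $\mu_b(-f)=\mu_b(f)$. It is positive exactly when $f$ has a constant non-zero sign on $I_b$, and it does not decrease when $b$ is extended.

If $\mu_b(f)\le0$, then $f$ has a root in the convex hull of $I_b$. These hulls are disjoint for distinct prefixes of equal length. Hence, for any $K+1$ distinct prefixes of equal length, the maximum of their functions $\mu_b$ is positive everywhere on $\mathbb S$. By compactness, there is $\varepsilon>0$ such that for every $f\in\mathbb S$ and every $t$, at most $K$ prefixes $b$ of length $t$ have $\mu_b(f)<\varepsilon$.

We say that $(c,\Lambda)$ \emph{fits} $f$ if
\begin{itemize}
\item[(F1)] $c(a)f(a)\ge0$ for all $a\in\Omega$, and
\item[(F2)] $\mu_b(f)\ge\varepsilon$ for every $t\in[R]$ and every prefix $b$ of length $t$ with $b_t\notin\Lambda_t$.
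\end{itemize}
For fixed $(c,\Lambda)$, these conditions define a closed subset of $\mathbb S$. By the choice of $\varepsilon$, every $f$ is fitted by some $(c,\Lambda)$ with all $|\Lambda_t|\le K$.

\medskip\noindent\emph{Unsatisfiable formulas.} Suppose that $X=X_1\cup\dots\cup X_K$, where $X_i$ is independent in $H_{t_i}$. Fix $v\in W$. For $i\in[K]$, let $F_i$ be the set of $f\in\mathbb S$ fitted by some $(c,\Lambda)$ with $(v,c,\Lambda)\in X_i$. These $K$ sets are closed and cover $\mathbb S$. Theorem~\ref{thm:ls} gives an index $i(v)$, a polynomial $f_v$, and vertices
\[
\xi_v=(v,c_v,\Lambda^v)\qquad\text{and}\qquad\bar\xi_v=(v,\bar c_v,\bar\Lambda^v)
\]
in $X_{i(v)}$ such that $(c_v,\Lambda^v)$ fits $f_v$ and $(\bar c_v,\bar\Lambda^v)$ fits $-f_v$.

Choose $i$ such that $i(v)=i$ for at least a $1/K$ fraction of $W$, and put $t=t_i$. By averaging, we can fix all coordinates of $v$ other than the $t$-th so that $i(v)=i$ for at least $|V_t|/K$ choices of $v_t$.

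For a prefix $b$ of length $t-1$, let $s_v(b)$ be the sign of $f_v$ on $I_b$ if $\mu_b(f_v)>0$, and let $s_v(b)=0$ otherwise. There are at most $3^{L_1\cdots L_{t-1}}$ possible functions $s_v$. We thus obtain a set $Y\subseteq W$ of tuples that differ only in coordinate $t$, all have $i(v)=i$, and share one function $s_v=s$, with
\[
|Y|\ \ge\ \frac{|V_t|}{K\,3^{L_1\cdots L_{t-1}}}\ >\ \gamma_t(2K)^2|V_t|.
\]
Apply Observation~\ref{obs:lists} to $\Phi_t$, giving $v_t$ the list $\Lambda^v_t\cup\bar\Lambda^v_t$ for each $v\in Y$. We find $v,w\in Y$ such that
\begin{equation}\label{eq:incompatible}
(v_t,\alpha)\text{ and }(w_t,\alpha')\text{ are incompatible for all }\alpha\in\Lambda^v_t,\ \alpha'\in\bar\Lambda^w_t .
\end{equation}

We claim that $\xi_v$ and $\bar\xi_w$ are adjacent in $H_t$, which contradicts the independence of $X_i$. Let $(v,a)$ and $(w,a')$ be compatible, where $a$ does not exit $\Lambda^v$ at $t$ and $a'$ does not exit $\bar\Lambda^w$ at $t$. The tuples $v$ and $w$ agree before coordinate $t$, so $a$ and $a'$ have the same prefix $b$ of length $t-1$.

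Suppose that $s(b)=0$. Then $\mu_{b'}(f_v)\le0$ for every prefix $b'$ of $b$, and (F2) gives $a_j\in\Lambda^v_j$ for all $j<t$. As $a$ does not exit at $t$, we get $a_t\in\Lambda^v_t$. The same argument with $-f_w$ gives $a'_t\in\bar\Lambda^w_t$, contradicting \eqref{eq:incompatible}.

Hence $s(b)\ne0$, and both $f_v(a)$ and $f_w(a')$ are non-zero with sign $s(b)$. By (F1), $c_v(a)=s(b)$ and $\bar c_w(a')=-s(b)$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Take $R$ and $K$ as in Lemma~\ref{lem:gadget}. The first statement follows by applying the lemma to the graphs of Theorem~\ref{thm:graphs}. For the second, apply it to $H_1=\dots=H_R=G$, with $G$ from Theorem~\ref{thm:fmw}. If $G$ is $3$-colourable, the tuple is nearly $3$-colourable with all $B_t$ empty. If $G$ is not $K$-colourable, the tuple is not $K$-splittable.
\end{proof}

\subsection{The Two Classifications}

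\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a), output any center if $\sigma=0$, and $0^m,1^m$ otherwise. In case (b), apply Theorem~\ref{thm:alg} with $d_i=\lfloor(1-\tau)m_i\rfloor$. Each $x_i$ is then within distance $\frac q{q-1}d_i\le(1-\sigma)m_i$ of a center. In case (c), join two strings if they reveal opposite entries at some position. The resulting graph is bipartite, and the strings on each side have a common completion.

In all other cases $\sigma>0$, and $\sigma>\frac12$ unless $\ell=1$.

Suppose first that $k=1$. Since (b) fails, we have $\sigma\le\tau<1$, and $\rho=\frac{1-\tau}{1-\sigma}$ exceeds $1-\frac1q$. Choose $g$ so large that $D=qg+1$ satisfies $D-g\le\rho D-1$. It is NP-hard to distinguish $(1,D-g)$-coverable from $(\ell,D)$-resistant instances in which every string reveals exactly $M$ entries, for some constant $M<D/(1-\sigma)$. If $\sigma>\frac12$, this is Theorem~\ref{thm:one} with $M=2D$. If $\sigma\le\frac12$, then $\ell=1$ and $D=2g+1$. We then view the clauses of Theorem~\ref{thm:agh} as ballots and apply Lemma~\ref{lem:repeat} with $M=D$.

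Pad the strings until each reveals $M'=\lceil D/(1-\sigma)\rceil-1\ge M$ entries. A resistant instance cannot be $\sigma$-covered by $\ell$ centers, because $D>(1-\sigma)M'$. A coverable instance is $\tau$-covered by one center, because $(1-\tau)M'\ge\rho D-1\ge D-g$.

Now suppose that $k\ge2$, so that $\sigma>\frac12$. The resistant instances of Theorem~\ref{thm:many} cannot be $\sigma$-covered by $\ell$ centers. If $\tau<1$, choose $D\ge2$ with $2D(1-\tau)\ge1$, so that the $(2,1)$-coverable instances satisfy the promise. If $\tau=1$, then $k\ge3$, and the $(3,0)$-coverable instances satisfy it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
The polynomial cases follow from Theorem~\ref{thm:alg} and Theorem~\ref{thm:main}(c). Suppose that $k=1$, $d\ge1$ and $d'<d+g$, where $g=\lfloor\frac{d-1}{q-1}\rfloor$. Then $g\ge1$, and $D=d+g\ge qg+1$. Theorem~\ref{thm:one} gives hardness, since $D-g=d$ and $D>d'$. In the remaining cases, either $k\ge2$ and $d\ge1$, or $k\ge3$ and $d=0$. Both follow from Theorem~\ref{thm:many} with $D=d'+2$.
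\end{proof}

\section{Special Case: Complete Strings}

To transfer hardness to complete strings, we must fill in the missing entries so that none of the $\ell$ centers profits from the filling. We encode each position by a pair of positions, as \citet{fl} and \citet{dfg} do. With several centers we cannot force each of them to respect this encoding. Instead we include polynomially many fillings, one of which is almost neutral for all centers at once.

\begin{theorem}\label{thm:completehard}
Fix $\tau\in(\frac12,1)$ and $\ell\ge1$. Given complete strings, it is NP-hard to distinguish whether one center $\tau$-covers them or no $\ell$ centers do.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:one} with $2\ell$ centers, $g=\ell$ and $D=4^\ell\ell+1$, obtaining $x_1,\dots,x_n\in\{0,1,\star\}^m$. Put $r=m-2\ell$. Since $\tau>\frac12$, we may assume that $r\ge2(1-\tau)m$, after adding positions that no string reveals.

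For each $i$, and each $\beta\in\{0,1\}^m$ with at most $\ell$ changes between consecutive entries, create a complete string $x_i^\beta$ of length $2m$. Its $j$-th pair of entries is $(x_{i,j},1-x_{i,j})$ if $x_{i,j}\ne\star$, and $(\beta_j,\beta_j)$ otherwise. There are $O(nm^\ell)$ such strings.

Suppose that $y$ is within distance $D-\ell$ of every $x_i$. Then the center with pairs $(y_j,1-y_j)$ is at distance $2d_H(x_i,y)+(m-2D)\le r$ from $x_i^\beta$.

Suppose instead that the $x_i$ are $(2\ell,D)$-resistant, and let $z_1,\dots,z_\ell\in\{0,1\}^{2m}$. Write the $j$-th pair of $z_l$ as $(y_{l,j},1-y'_{l,j})$. Some $x_i$ is at distance exactly $D$ from all $2\ell$ strings $y_l,y'_l$. The pairs revealed by $x_i$ therefore contribute $2D$ to $d_H(x_i^\beta,z_l)$. Any other pair $j$ contributes $1+(1-2\beta_j)(y_{l,j}-y'_{l,j})$. Hence
\[
d_H(x_i^\beta,z_l)=m+\sum_{j:\,x_{i,j}=\star}(1-2\beta_j)(y_{l,j}-y'_{l,j}).
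\]
By Observation~\ref{obs:necklace}, one of our fillings $\beta$ makes this at least $m-\ell>r$ for all $l$ simultaneously.

Finally, pad the strings to length $m'=\lceil r/(1-\tau)\rceil\ge2m$. Then $\lfloor(1-\tau)m'\rfloor=r$, so a string is $\tau$-covered exactly when it is within distance $r$ of a center.
\end{proof}

The next lemma follows from the PTAS of \citet{jxl}. We include a short standard argument.

\begin{lemma}\label{lem:ptas}
\pc{} with complete strings is in P whenever $\sigma<\tau$.
\end{lemma}
\begin{proof}
Let $\eta=\tau-\sigma$, and write all strings over $\{-1,1\}$. We compute a polynomial-size list that contains, for every center $y$, a center $z$ with $\langle x_i,y-z\rangle\le2\eta m$ for all $i$. Such a $z$ $\sigma$-covers every string that $y$ $\tau$-covers, so it then suffices to try all $k$-tuples from the list. If $m<2\eta^{-2}\ln(2n)$, we list all $2^m$ centers.

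Otherwise, fix $y$ and start from $p=0$. While some $i$ has $\langle x_i,y-p\rangle>\eta m$, replace $p$ by $p+\eta x_i$, truncated coordinatewise to $[-1,1]$. Each step lowers $\|y-p\|_2^2$ by at least $\eta^2m$, so there are at most $\eta^{-2}$ steps. We can thus enumerate all possible outcomes $p$ without knowing $y$.

Round each $p$ to a random center $z$ with independent coordinates and mean $p$. By Hoeffding's inequality, the event $\langle x_i,p-z\rangle>\eta m$ has probability at most $e^{-\eta^2m/2}\le\frac1{2n}$. Pessimistic estimators \citep{raghavan} find a $z$ that avoids all $n$ events deterministically, and we add it to the list.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
By Lemma~\ref{lem:ptas}, we may assume that $\sigma=\tau$. For $\tau\in(\frac12,1)$, Theorem~\ref{thm:completehard} gives hardness for every $k\le\ell$. For $\tau=1$, the promise leaves at most $k$ distinct strings, which we output. The cases $\tau=0$, and $\tau\le\frac12$ with $\ell\ge2$, fall under Theorem~\ref{thm:main}(a). What remains is $(1,\tau)$-\textsc{center} with complete strings. By \citet[Theorem~1]{dfg}, it is in P for $\tau<\frac12$ and NP-hard for $\tau=\frac12$.
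\end{proof}

\section{Discussion and Future Work}

Our lower bounds concern a constant number of centers, and the constants in Theorem~\ref{thm:graphs} grow very quickly with $\ell$. It remains open how many centers are needed as a function of the input size. For one promised center and $\sigma=\tau\in(\frac12,1)$, no constant suffices unless $\mathrm P=\mathrm{NP}$, even for complete strings, while $\lceil\log_2(m+1)\rceil$ centers suffice by Corollary~\ref{cor:log}. We do not know whether the logarithm is necessary.

A second direction concerns the structure of the missing entries. The hard instances for two centers scatter the revealed entries of each string arbitrarily, whereas a sequencing read usually occupies an interval. Such reads lie between the general case and the case of complete strings, and Theorems~\ref{thm:main} and~\ref{thm:complete} give opposite answers for these when $k=2$ and $\frac12<\sigma<\tau<1$. Finally, the ratio $2^\ell/(2^\ell-1)$ comes from binary expansions, and our proofs do not determine its counterpart for issues with three or more alternatives.

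\end{document}
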